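# MTE with Partial Non-Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are $k$ continuous instruments, an individual may respond to some and ignore the rest. This paper shows that the Marginal Treatment Effect (MTE) of those who respond to all of them can be point identified, although types are unobserved and the behavior of the other types is otherwise unrestricted. The information comes from the distribution of the outcome. Under a rank condition and a condition on the propensity score, an outcome with $k+1$ values is enough. With $k$ values, even the sign of the MTE can be unidentified.

**Keywords:** Marginal Treatment Effects, Multiple Instruments, Inattention, Web Geometry.

## 1 Introduction

The local instrumental variable (LIV) approach of Heckman and Vytlacil (2005) identifies the MTE when one propensity score governs everybody's choice. Martínez-Iriarte and Spini (2022) add a latent fraction of non-responders, who ignore the instrument. The observed propensity score is then an affine function of the responders' score, and under full support its endpoints reveal the fraction of non-responders.

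In their model, non-response is all or nothing. This paper asks what happens when it is partial. If tuition and distance are instruments for college attendance, some students weigh both, some only one, and some neither. The observed propensity score is then a mixture of several scores, and it no longer reveals even which values of the instruments the fully attentive students find equally attractive. Can their MTE still be recovered?

There are two main results. The first is that it can. The mixed derivative in all $k$ instruments removes everyone who ignores at least one of them. What remains is a combination of the MTE and its derivatives, with unknown weights. We show that the level sets of the latent propensity score can be read from the way this mixed derivative varies across transformations of the outcome, provided that $2k$ marginal response functions are linearly independent. The MTE then follows under a condition on the shape of the score. No parametric form is used, and a latent score with limited support is allowed.

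The second result is that the number $2k$ cannot be lowered, for any $k$. An outcome with $J$ values supplies at most $2J-1$ independent response functions, so the threshold is $J=k+1$. For $J=k$ we construct two observationally equivalent models whose MTE curves have opposite signs. For two instruments we also describe what happens when either condition fails. A binary outcome still suffices unless the marginal response curve lies on a plane quartic. The shape condition fails only for bounded additive indices, and for these we give the sharp identified set under monotonicity.

The closest work is Hoshino and Yanagi (2022), who identify group-specific MTEs in a finite mixture of selection models. They require an instrument exclusive to each group, and they identify the first stage through a Probit specification. Our full responders have no exclusive instrument, and the first stage is nonparametric. Mogstad, Torgovitsky and Walters (2021, 2024) and Goff (2024) allow heterogeneous responses to several instruments under partial or vector monotonicity. They obtain bounds, or effects for unions of response groups. With two binary instruments, Goff notes that the shares of the separate complier groups are not point identified. We separate the groups, at the price of continuous instruments and a threshold model for the full responders. Lee and Salanié (2018) also use mixed derivatives, taken with respect to thresholds that are known or identified in a first step. Latent classes indexed by sets of attributes appear in parametric models of attribute non-attendance (Scarpa, Gilbride, Campbell and Hensher, 2009).

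Two tools are borrowed from web geometry, for which see Pereira and Pirio (2015). The dimension count in Theorem 1 is in the spirit of Abel's elimination method, and for $k=2$ it is Bol's bound for planar 4-webs. Theorem 4 applies Lie's theorem on such webs.

Section 2 sets up the model, and Section 3 proves identification. Section 4 shows that the threshold is sharp and treats binary outcomes. Section 5 gives the bounds, and Section 6 concludes. Estimation is not addressed.

## 2 Partial non-response and MTE

### 2.1 The Model

Covariates are held fixed and suppressed. We observe $(Y,D^*,Z)$, where
$$D^*=D(Z)\in\{0,1\},\qquad Y=D^*Y(1)+(1-D^*)Y(0).$$
The instrument $Z$ has a positive density on a product of open intervals $\mathcal Z=I_1\times\dots\times I_k$, with $k\ge2$. Write $[k]=\{1,\dots,k\}$. "Smooth" means $C^\infty$.

Each individual has a latent type $S\subseteq[k]$. Her potential treatment $D(z)$, taken to be jointly measurable, depends only on the coordinates of $z$ in $S$. Those with $S=[k]$ are *full responders*. The others are *partial responders*, and they include the non-responders, $S=\emptyset$. Let $\delta=\Pr(S\ne[k])$ and $\pi=1-\delta$.

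Fix a linear space $\mathcal G$ of functions $g(y,d)$ for which $g(Y(0),0)$ and $g(Y(1),1)$ are integrable. It contains $g=d$ and $g=y$, which we indicate by the subscripts $D$ and $Y$. When the outcome takes finitely many values, $\mathcal G$ contains all functions.

**Assumption 1. Independence.** The type, the potential outcomes, the potential treatments and the variable $U$ below are jointly independent of $Z$.

**Assumption 2. Full Responders.**

1. $\pi>0$. Given $S=[k]$, we have $D(z)=\mathbb 1\{P(z)\ge U\}$ with $U$ uniform on $(0,1)$.
2. $P$ is smooth and none of its first partial derivatives vanishes. Its range is an open interval $\mathcal P$.
3. For each $g\in\mathcal G$, the following *marginal response function* is smooth on $\mathcal P$:
$$\gamma_g(u)=\mathbb E[g(Y(1),1)-g(Y(0),0)\mid S=[k],U=u].$$

Thus $\gamma_D=1$, and $\gamma_Y=\mathrm{MTE}$ is the MTE of the full responders. Partial responders need not follow a threshold rule or be monotone, and the type may depend arbitrarily on the potential outcomes.

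A *structure* is a model satisfying Assumptions 1 and 2. Two structures are *equivalent* if they generate the same distribution of $(Y,D^*,Z)$. Tildes denote the objects of a competing structure. Unless stated otherwise, later assumptions are imposed only on the true structure.

Let $m_g(z)=\mathbb E[g(Y,D^*)\mid Z=z]$, so that $P^*=m_D$ is the observed propensity score. For $s\subseteq[k]$ write $\partial_s=\prod_{j\in s}\partial_j$. The key observable is the mixed derivative
$$H_g=\partial_{[k]}m_g,$$
taken in the sense of distributions if $m_g$ is not smooth. Finally, let
$$B_l(z)=\sum\ \partial_{s_1}P(z)\cdots\partial_{s_l}P(z),\qquad l=1,\dots,k,$$
where the sum runs over the partitions of $[k]$ into $l$ nonempty blocks. In particular, $B_1=\partial_{[k]}P$ and $B_k=\prod_j\partial_jP\neq0$.

**Lemma 1.** *Let $K_g(u)=\pi\int_0^u\gamma_g$. In any structure there are bounded functions $A_{g,j}$ such that*
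$$m_g(z)=K_g(P(z))+\sum_{j=1}^kA_{g,j}(z_{-j}).\tag{1}$$
*Consequently $H_g$ is smooth, and*
$$H_g(z)=\partial_{[k]}\big[K_g(P(z))\big]=\pi\sum_{l=1}^kB_l(z)\,\gamma_g^{(l-1)}(P(z)).\tag{2}$$

*Proof.* By Assumption 1, $m_g(z)=\mathbb E[g(Y(D(z)),D(z))]$. The full responders contribute $K_g(P(z))$ plus a constant. Assign every other type to the first instrument that it ignores. The types assigned to $j$ contribute a bounded function of $z_{-j}$, which $\partial_{[k]}$ annihilates. Absorbing the constant gives (1), and the chain rule gives (2). ∎

### 2.2 The pseudo-MTE

Equation (2) suggests replacing the first derivatives in the LIV ratio by mixed ones. Where $H_D\ne0$, define the pseudo-MTE as $\mathrm{MTE}^*=H_Y/H_D$. With two instruments,
$$\mathrm{MTE}^*(z)=\mathrm{MTE}(P(z))+\frac{\partial_1P\,\partial_2P}{\partial_1\partial_2P}(z)\,\mathrm{MTE}'(P(z)).$$
The partial responders are gone, but the pseudo-MTE is displaced along the tangent to the true curve. The displacement depends on the unknown $P$ and can be arbitrarily large. In a Probit with index $t=z_1+z_2$ and normal density $\varphi$, the coefficient on $\mathrm{MTE}'$ is $-\varphi(t)/t$.

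**Remark 1.** The model of Martínez-Iriarte and Spini (2022) is the case $S\in\{\emptyset,[k]\}$. There the sum in (1) is constant, so LIV returns $\mathrm{MTE}(P(z))$ and only the location of the margin is distorted. The further factor $(1-\delta)^{-1}$ in their Lemma 2 arises in their misreporting variant, in which everyone's outcome responds to $P$. We do not use that lemma.

We will repeatedly restrict (2) to a smooth curve $u\mapsto z(u)$ with $P(z(u))=u$ on an interval. Such a curve passes through every point, since we can move $z_1$ alone. Along it, $H_g=L\gamma_g$, where
$$Lf(u)=\pi\sum_{l=1}^kB_l(z(u))f^{(l-1)}(u).\tag{3}$$
Because $B_k\ne0$, this is a nonsingular linear differential operator of order $k-1$. Its kernel has dimension $k-1$.

**Lemma 2.** *Let $\phi$ be smooth on $\mathcal P$ with $\partial_{[k]}[\phi(P)]=0$. If $\phi',\dots,\phi^{(k-1)}$ all vanish at one point, then $\phi$ is constant.*

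*Proof.* Near each point of $\mathcal P$, $\phi'$ solves an equation $L\phi'=0$ of the form (3). By uniqueness of solutions, the set on which these derivatives all vanish is open. It is also closed in the interval $\mathcal P$. ∎

## 3 De-biasing with the outcome distribution

We recover first the level sets of $P$, and then the MTE.

**Assumption 3. Rank.** On every open subinterval of $\mathcal P$, the functions $\gamma_g$, $g\in\mathcal G$, span a space of dimension at least $2k$.

Suppose the outcome takes $J$ values. The $\gamma_g$ then span the same space as the $2J$ functions $u\mapsto\Pr(Y(d)=y\mid S=[k],U=u)$, which sum to one for each $d$. So the dimension is at most $2J-1$. Assumption 3 therefore requires $J\ge k+1$. It holds for every such $J$ if these functions satisfy no further linear relation on any interval.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold.*

*(a) $P$ is constant along a smooth curve in $\mathcal Z$ if and only if the restrictions of the $H_g$ to that curve span a space of dimension at most $k$.*

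*(b) In every equivalent structure, $\tilde P=\psi(P)$ for a smooth function $\psi$.*

*Proof.* (a) If $P$ is constant along the curve, (2) writes each $H_g$ as a combination of $B_1,\dots,B_k$ with constant coefficients. This direction does not use Assumption 3. If $P$ is not constant, some arc of the curve can be parameterized by $u=P$. On that arc $H_g=L\gamma_g$, so the $H_g$ span a space of dimension at least $2k-(k-1)=k+1$.

(b) Equivalent structures have the same $H_g$. Along any smooth curve on which $\tilde P$ is constant, the $H_g$ span at most $k$ dimensions, by the first half of (a) applied to the competing structure. By the second half, $P$ is constant along that curve. Hence $dP$ and $d\tilde P$ are proportional everywhere, and $\tilde P$ is locally a smooth function of $P$.

It remains to check that the level sets of $P$ are connected. After reversing some axes, $P$ is strictly increasing in each coordinate. Let $z\ne z'$ satisfy $P(z)=P(z')=u$, and let $z\wedge z'$ and $z\vee z'$ be their coordinatewise minimum and maximum. Then $P(z\wedge z')<u<P(z\vee z')$. For each $c$ on the segment from $z$ to $z'$, the function $P$ increases strictly along the broken line from $z\wedge z'$ through $c$ to $z\vee z'$. That line meets the level $u$ at exactly one point, which depends continuously on $c$. These points form a path from $z$ to $z'$ within the level set. ∎

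The next assumption says that partial responders cannot imitate a group that selects on $P$.

**Assumption 4. Irreducibility.** If $\phi$ is smooth and bounded on $\mathcal P$ and $\partial_{[k]}[\phi(P)]=0$, then $\phi$ is constant.

**Theorem 2.** *Let Assumptions 1 to 4 hold. Then $\pi P(z)$ is identified up to an additive constant, and $\gamma_g(P(z))$ is identified for all $z\in\mathcal Z$ and $g\in\mathcal G$. In particular, $\mathrm{MTE}(P(z))$ is identified.*

*Proof.* Take an equivalent structure, with $\tilde P=\psi(P)$ as in Theorem 1. The function $\phi_g=K_g-\tilde K_g\circ\psi$ is smooth on $\mathcal P$, and it is bounded by integrability. By (2), $\partial_{[k]}[\phi_g(P)]=H_g-H_g=0$. So $\phi_g$ is constant.

For $g=d$ this says that $\pi P-\tilde\pi\tilde P$ is constant, and hence $\tilde\pi\psi'=\pi$. For general $g$, differentiation gives
$$\pi\gamma_g(u)=\tilde\pi\psi'(u)\tilde\gamma_g(\psi(u))=\pi\tilde\gamma_g(\psi(u)).\qquad∎$$

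**Remark 2.** The proofs use only the fact that $\partial_{[k]}$ annihilates the contribution of the partial responders. They may therefore also misreport their treatment, or have outcomes directly affected by the instruments in $S$.

The correction can often be made explicit. Let $W$ be any smooth function with nonvanishing gradient and the level sets found in Theorem 1, so that $P=F(W)$ for an unknown $F$. Define $B^W_l$ like $B_l$, with $W$ in place of $P$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose that $B_1^W,\dots,B_k^W$ are linearly independent on the level set $\{W=w\}$. Then Assumption 4 holds. Moreover, on that set $H_g=\sum_l\beta_{g,l}B^W_l$ for unique constants $\beta_{g,l}$, and*
$$\mathrm{MTE}(F(w))=\beta_{Y,1}/\beta_{D,1}.$$

*Proof.* For any smooth $\phi$,
$$\partial_{[k]}[\phi(P)]=\sum_l(\phi\circ F)^{(l)}(W)\,B_l^W.$$
If the left side vanishes, independence gives $(\phi\circ F)^{(l)}(w)=0$ for $l=1,\dots,k$. Since $F'\neq0$, Lemma 2 shows that $\phi$ is constant. Taking $\phi=K_g$ instead gives $\beta_{g,1}=\pi F'(w)\gamma_g(F(w))$. ∎

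For $k=2$, the hypothesis says that $\partial_1\partial_2W/(\partial_1W\,\partial_2W)$ takes two different values on the level set. Additive indices violate it, but they can satisfy Assumption 4 for another reason.

**Example 1 (Normal selection).** Let the full responders choose $D=\mathbb 1\{\theta'Z\ge V\}$, with every $\theta_j\ne0$ and $(Y(0),Y(1),V)$ jointly normal. Suppose that, for some $d_0$, the correlation of $Y(d_0)$ and $V$ is not $0$ or $\pm1$. Let $\mathcal G$ be spanned by $d$, $y$ and the indicators $\mathbb 1\{y\le c,\,d=d_0\}$.

As functions of $V$, the marginal responses of these indicators are, up to sign, translates of one normal distribution function. Distinct translates are linearly independent on every interval, so Assumption 3 holds for every $k$. Next, $\partial_{[k]}[\phi(P)]=0$ forces $\phi(P)$ to be a polynomial in $\theta'z$. So Assumption 4 holds if one instrument has unbounded range. The MTE is then identified without knowledge of normality or linearity, whatever the partial responders do.

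**Example 2 (LATE and MPRTE).** Let $Q=\pi P+\text{constant}$ be the function identified in Theorem 2. The local average treatment effect of the full responders between $z'$ and $z$ is the average of the identified MTE with respect to $dQ$ between $Q(z')$ and $Q(z)$. Their marginal policy relevant treatment effect for a shift in $Z_j$ has weights proportional to $\partial_jQ(z)f_Z(z)$. Both are identified without knowing $\delta$.

Say that *full support* holds if $\mathcal P=(0,1)$. The endpoint formula of Martínez-Iriarte and Spini now applies, with $Q$ in place of $P^*$.

**Corollary 1.** *Under Assumptions 1 to 4, $\delta\le1-(\sup Q-\inf Q)$. If full support is maintained, equality holds, and $P$, the whole MTE curve and $\mathbb E[Y(1)-Y(0)\mid S=[k]]$ are identified.*

*Proof.* The range of $Q$ has length $\pi|\mathcal P|\le\pi$. Under full support, $P=(Q-\inf Q)/\pi$, and the average effect is $\int_0^1\mathrm{MTE}$. ∎

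If the partial responders also follow threshold rules, every type can be recovered.

**Corollary 2.** *Consider the structures in which each nonempty type $s$ with share $\pi_s>0$ has a score $P_s(z_s)$ and satisfies Assumption 2 in the variables $z_s$. When $|s|\ge2$, let it also satisfy Assumptions 3 and 4, with $|s|$ in place of $k$. Within this class, the types that are present and the functions $\mathrm{MTE}_s(P_s(z_s))$ are identified. If each $P_s$ has full support, all $2^k$ type shares are identified.*

*Proof.* We show by downward induction on $|s|$ that the contribution of type $s$ to each $m_g$ is identified up to a constant. Subtract the contributions of the types strictly containing $s$. Every remaining type other than $s$ ignores an instrument in $s$, so $\partial_s$ annihilates its contribution. Hence $\partial_s$ of the contribution of type $s$ is identified.

For $g=d$, this derivative vanishes identically exactly when the type is absent, by Assumption 4, or by Assumption 2 if $|s|=1$. If the type is present and $|s|=1$, integrate. If $|s|\ge2$, apply Theorems 1 and 2, whose proofs use the data only through this derivative. In both cases the MTE is the ratio of the derivatives of the contributions for $g=y$ and $g=d$. The shares follow as in Corollary 1, and $\pi_\emptyset$ is the remainder. ∎

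## 4 The number of outcome values

### 4.1 The threshold is sharp

In this section and the next, write $m_{dy}(z)=\Pr(D^*=d,Y=y\mid Z=z)$ and $\sigma_d=2d-1$.

**Theorem 3.** *For every $k\ge2$ there are a box $\mathcal Z$ and two equivalent structures, with outcomes in $\{0,\dots,k-1\}$, such that:*

1. *both satisfy Assumption 4 and full support, and every individual's $D(z)$ is nondecreasing in each instrument;*
2. *in both, the $\gamma_g$ span $2k-1$ dimensions on every open interval;*
3. *the MTE is everywhere positive in the first and everywhere negative in the second.*

*Proof.* **Step 1: two indices.** Put
$$v=z_2+\dots+z_k,\qquad r=\sqrt{v-(2k-1)z_1^2},\qquad t=z_1+r,\qquad\tilde t=z_1-r.$$
At a point with $z_1=-1$ and $r=2$, we have $\partial_1r=(2k-1)/2>1$ and $\partial_jr>0$ for $j\ge2$. So on a small box $\mathcal Z$ around it, all partial derivatives of $t$ and of $-\tilde t$ are positive, $0<t<2$ and $-4<\tilde t<-2$.

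We claim that
$$\partial_{[k]}\big(t^n+\tilde t^{\,n}\big)=0\qquad\text{for }n\in\{1,\dots,2k-2\}\cup\{2k\}.\tag{4}$$
On functions of $(z_1,v)$, the operator $\partial_{[k]}$ equals $\partial_1\partial_v^{k-1}$. The function
$$t^n+\tilde t^{\,n}=2\sum_i\binom n{2i}z_1^{n-2i}\big(v-(2k-1)z_1^2\big)^i$$
is a polynomial. Applying $\partial_v^{k-1}$ gives zero for $n<2k-2$ and a constant for $n=2k-2$. For $n=2k$ it gives
$$2\Big[k!\,\big(v-(2k-1)z_1^2\big)+\binom{2k}2(k-1)!\,z_1^2\Big]=2\,k!\,v.$$
None of these depends on $z_1$, which proves (4).

**Step 2: the full responders.** The span of $x,\dots,x^{2k-3},x^{2k-1}$ has dimension $2k-2$. Choose a basis $h_{dy}$ of it, indexed by $d\in\{0,1\}$ and $y\in\{1,\dots,k-1\}$, such that $\sum_yy\,(h_{1y}-h_{0y})=x$. This is possible because a nonzero vector can be given any nonzero coordinates by a choice of basis. Set
$$h_{d0}=-\sum_{y\ge1}h_{dy},\qquad f_{dy}=\frac1k+\eta h_{dy},\qquad G_{dy}(x)=\int_0^xf_{dy},$$
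with $\eta>0$ so small that every $f_{dy}$ is positive on $[-4,2]$.

In the first structure, the full responders have thresholds $V$ spread over the range of $t$ with constant density $\varepsilon$. They are treated when $t(z)\ge V$. In the second, the thresholds are spread over the range of $\tilde t$ with density $\varepsilon$, and treatment occurs when $\tilde t(z)\le V$. In both, $\Pr(Y(d)=y\mid V)=f_{dy}(V)$.

Both scores have full support, and property 2 holds. The MTE at threshold $V$ is $\eta V$, which gives property 3. Up to a constant, the full responders' contribution to $m_{dy}$ in the first structure exceeds that in the second by $\sigma_d\varepsilon R_{dy}$, where
$$R_{dy}=G_{dy}(t)+G_{dy}(\tilde t).$$

**Step 3: the partial responders.** Map $\mathcal Z$ onto $(0,1)^k$ by increasing affine changes of each coordinate, and call the new coordinates $\zeta$. By (4), $R_{dy}=\sum_\alpha c_{dy\alpha}\zeta^\alpha$, where each of the finitely many exponents $\alpha$ has a zero entry. Since $\sum_yR_{dy}=t+\tilde t$, the sum $\sum_yc_{dy\alpha}$ does not depend on $d$. Fix $M>\max|c_{dy\alpha}|$.

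For each of these exponents $\alpha\ne0$, add a group that is treated when $\zeta^\alpha$ exceeds a uniform threshold independent of the outcomes. Its members are monotone partial responders. Let the mass in this group with $Y(d)=y$ be $\varepsilon M$ in the first structure and $\varepsilon(M+c_{dy\alpha})$ in the second. In each structure the total over $y$ is the same for both $d$, as it must be.

The two versions of $m_{dy}$ now differ by a constant $\varepsilon e_{dy}$, with $e_{dy}$ independent of $\varepsilon$. Complete the first structure with non-responders spread evenly over the $2k$ cells $(d,y)$. In the second, give cell $(d,y)$ the same mass of non-responders plus $\varepsilon e_{dy}$. For small $\varepsilon$ all masses are positive. The probabilities $m_{dy}$ coincide, so the second structure also has total mass one, and the two are equivalent.

**Step 4: irreducibility.** Let $\tau=z_1\pm r$ be either index, and suppose that $\partial_{[k]}[\phi(\tau)]=0$. Computing in the coordinates $(z_1,r)$, where $\partial_v=(2r)^{-1}\partial_r$, this reads
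$$\partial_v^{k-1}[\phi'(\tau)]-2(2k-1)z_1\,\partial_v^k[\phi(\tau)]=0.$$
Carry out the differentiations and substitute $z_1=\tau\mp r$. For fixed $\tau$, the left side is a polynomial in $r$ and $1/r$ that vanishes on an interval. Its coefficient of $r^{1-2k}$ is a nonzero multiple of $\tau\phi'(\tau)$. Since $\tau\ne0$, we get $\phi'=0$. ∎

Theorem 3 shows that no general result can use fewer than $k+1$ outcome values. It does not say that identification always fails with fewer.

### 4.2 Two instruments and a binary outcome

In the leading borderline case the failures are confined to algebraic curves. Let $\mu_d(u)=\Pr(Y(d)=1\mid S=[k],U=u)$.

**Theorem 4.** *Let $k=2$, let the outcome be binary, and let Assumptions 1 and 2 hold. Suppose that no nonzero polynomial of degree at most four vanishes at $(\mu_0(u),\mu_1(u))$ for all $u$ in an open interval. Then the conclusion of Theorem 1(b) holds. Under Assumption 4, so does that of Theorem 2.*

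The proof reduces the claim to Lie's theorem that a planar 4-web with three independent abelian relations comes from a plane quartic. Step 2 is the classical argument associated with Darboux, included to cover smooth real functions.

*Proof.* By the proofs of Theorems 1(b) and 2, it suffices to show that $dP$ and $d\tilde P$ are everywhere proportional in any equivalent structure. Suppose instead that they are independent on an open set.

**Step 1: four collinear points.** Put $(u_1,u_2,u_3,u_4)=(P,\tilde P,z_1,z_2)$, and
$$p_1=\pi(1,\mu_0,\mu_1),\qquad p_2=-\tilde\pi(1,\tilde\mu_0,\tilde\mu_1).$$
Apply (2) to $g=d$, $g=-y(1-d)$ and $g=yd$. Each difference $K_g(P)-\tilde K_g(\tilde P)$ has zero mixed derivative, so it is additive in $z_1$ and $z_2$. Hence there are smooth curves $p_3,p_4$ in $\mathbb R^3$ with
$$\sum_{i=1}^4p_i(u_i)\,du_i=0.\tag{5}$$
Equation (2) also gives
$$B_1p_1+B_2p_1'+\tilde B_1p_2+\tilde B_2p_2'=0,\qquad B_2\tilde B_2\ne0.\tag{6}$$

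Use $(u_1,u_2)$ as local coordinates and fix $u_2$. If $\det(p_1,p_1',p_2)$ vanished for all $u_1$ in an interval, the image of $p_1$ in $\mathbb R^3/\mathbb Rp_2$ would have zero Wronskian. On a subinterval $p_1$ would then stay in a fixed plane through the origin, and $(\mu_0,\mu_1)$ would lie on a line. This is excluded, so we may shrink the open set until the determinant is nonzero. By (6), $\det(p_1,p_2',p_2)\ne0$ as well.

The $du_i$ are pairwise independent. So (5) shows that the $p_i$ are pairwise independent and lie in the span of $p_1$ and $p_2$. They represent four distinct points on a line $\ell(z)$ of the projective plane. The vectors $p_1\times p_2$, $p_1'\times p_2$ and $p_1\times p_2'$ are independent, as one sees by taking inner products with $p_1$ and $p_2$. Thus $z\mapsto\ell(z)$ is a local diffeomorphism onto an open set of lines.

**Step 2: the quartic.** After a linear change of coordinates in $\mathbb R^3$, we can write locally $p_i=\rho_i\cdot(1,x_i,y_i)$, where $\rho_i\neq0$, $x_i$ and $y_i$ are functions of $u_i$, and $\ell$ is the line $y=ax+b$. The $x_i$ are distinct, and $(a,b)$ are local coordinates. Differentiating $y_i=ax_i+b$ shows that $du_i$ is proportional to $x_i\,da+db$. Write
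$$\rho_i\,du_i=w_i(x_i\,da+db),\qquad w_i\ne0.$$
The first two components of (5) give $\sum w_i=\sum w_ix_i=\sum w_ix_i^2=0$. Therefore the nonzero rational function $\Psi=\sum_iw_i/(x-x_i)$ is $O(x^{-4})$ at infinity, and $\Theta=1/\Psi$ is a polynomial of degree four in $x$ with roots $x_i$.

For fixed $x$, each form $\rho_i\,du_i/(x-x_i)$ is closed. Their sum is $\Psi\cdot(x\,da+db)$. Hence $\partial_a\Psi=x\,\partial_b\Psi$, and so
$$\partial_a\Theta=x\,\partial_b\Theta.$$
If a polynomial of degree at most $n$ in $x$ solves this equation, its $b$-derivative also solves it. Comparing coefficients of $x^{n+1}$ shows that this derivative has degree at most $n-1$. Thus $\partial_b^j\Theta$ has degree at most $4-j$ in $x$, and $\partial_b^5\Theta=0$.

Fix $a=a_0$. Then $\Theta(x,a_0,b)$ is a nonzero polynomial in $(x,b)$ of total degree at most four. So $\Theta(x,a_0,y-a_0x)$ is such a polynomial in $(x,y)$, and it vanishes at $(x_1,y_1)$ as $b$ varies. Since $\partial_bu_1=w_1/\rho_1\ne0$, this covers an interval of values of $u_1$. Homogenizing and undoing the linear change of coordinates gives a nonzero polynomial of degree at most four that vanishes at $(\mu_0,\mu_1)$ on that interval, a contradiction. ∎

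## 5 Bounds under a bounded additive index

Let $k=2$, and suppose that Assumption 4 fails. Then $\phi(P)=a_1(z_1)+a_2(z_2)$ for some bounded nonconstant $\phi$. By Lemma 2, $\phi'$ never vanishes, so neither do the $a_j'$. Replacing $\phi$ by $-\phi$ if necessary, and relabeling each instrument as $a_j(z_j)$, we have
$$P=F(z_1+z_2),\qquad F'>0,\tag{7}$$
on a bounded rectangle. This is therefore the only case left out by Assumption 4. We find the identified set under vector monotonicity.

**Assumption 5. Monotonicity.** The outcome takes finitely many values, the $m_{dy}$ are continuously differentiable, and every individual's $D(z)$ is nondecreasing in each instrument.

For $t\in T=I_1+I_2$, let
$$\kappa_{dy}(t)=\pi F'(t)\Pr(Y(d)=y\mid S=[k],U=F(t)).$$
By Lemma 1 and monotonicity,
$$\sigma_d\,\partial_jm_{dy}(z)=\kappa_{dy}(z_1+z_2)+\alpha_{jdy}(z_j),\qquad\kappa_{dy}\ge0,\quad\alpha_{jdy}\ge0,\tag{8}$$
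where $\alpha_{jdy}$ is the contribution of type $\{j\}$. Since $\kappa_{dy}'(z_1+z_2)=\sigma_d\,\partial_1\partial_2m_{dy}(z)$, the following quantities are identified:
$$\kappa^0_{dy}=\kappa_{dy}-\inf_T\kappa_{dy},\qquad\bar c_{dy}=\inf_{z,\,j}\big[\sigma_d\,\partial_jm_{dy}(z)-\kappa^0_{dy}(z_1+z_2)\big].$$
Let $\mathcal C$ be the set of vectors $c=(c_{dy})$ such that $0\le c_{dy}\le\bar c_{dy}$ and, for all $t\in T$,
$$\lambda_c(t):=\sum_y\big(\kappa^0_{1y}(t)+c_{1y}\big)=\sum_y\big(\kappa^0_{0y}(t)+c_{0y}\big)>0.$$

**Theorem 5.** *Let $k=2$, and let (7) and Assumptions 1, 2, 3 and 5 hold. Among structures satisfying Assumption 5, the sharp identified set for the function $z\mapsto\mathrm{MTE}(P(z))$ consists of the functions*
$$\frac{\sum_yy\,\big[\kappa^0_{1y}(t)+c_{1y}-\kappa^0_{0y}(t)-c_{0y}\big]}{\lambda_c(t)},\qquad t=z_1+z_2,\quad c\in\mathcal C.$$
*Imposing full support does not shrink this set. Under full support, the sharp identified set for $\delta$ is $\{1-\int_T\lambda_c:c\in\mathcal C\}$. For a binary outcome, the hypothesis of Theorem 4 can replace Assumption 3.*

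*Proof.* By Theorem 1 or Theorem 4, an equivalent structure has $\tilde P=\tilde F(z_1+z_2)$, and $\tilde F'>0$ by monotonicity. So it satisfies (8) with $\tilde\kappa=\kappa^0+c$ for some constant vector $c$. The inequalities in (8) give $0\le c_{dy}\le\bar c_{dy}$. For both $d$, we have $\sum_y\tilde\kappa_{dy}=\tilde\pi\tilde F'>0$. Hence $c\in\mathcal C$, the MTE has the stated form, and $\tilde\pi=\int_T\lambda_c$ under full support.

Conversely, take $c\in\mathcal C$, and set $\tilde\kappa=\kappa^0+c$ and $\tilde\alpha_{jdy}=\sigma_d\,\partial_jm_{dy}-\tilde\kappa_{dy}$. Each $\tilde\alpha_{jdy}$ is nonnegative and depends only on $z_j$. Also $\sum_y\tilde\alpha_{jdy}=\partial_jP^*-\lambda_c$ for both $d$. Build a population as follows.

- Full responders have thresholds for $z_1+z_2$ with density $\lambda_c$ on $T$, and outcome probabilities $\tilde\kappa_{dy}/\lambda_c$.
- Type $\{j\}$ has thresholds for $z_j$ with density $\sum_y\tilde\alpha_{j1y}$ on $I_j$, and outcome probabilities proportional to $\tilde\alpha_{jdy}$.
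- Treated non-responders with outcome $y$ have mass equal to the limit of $m_{1y}$ at the lower corner of $\mathcal Z$. Untreated ones have mass equal to the limit of $m_{0y}$ at the upper corner.

The limits exist by monotonicity. The masses are finite, as one sees by integrating $dP^*$ along the diagonal of $\mathcal Z$. The resulting cell probabilities have the same gradients as the $m_{dy}$ and the same limits at the respective corners. So they equal the $m_{dy}$, and the total mass is one. This structure is equivalent to the true one, satisfies Assumption 5, has full support, and attains $c$. ∎

**Remark 3.** Summing over $y$ in the definition of $\bar c$ gives $\sum_y\bar c_{dy}\le\inf_{z,j}\partial_jP^*(z)$. The set therefore collapses to a point whenever the observed first stage becomes arbitrarily flat somewhere.

In contrast, suppose that $F$ is linear and the full responders' outcome probabilities are bounded away from zero. Then any $c_{1y}$ and $c_{0y'}$ can be lowered together from their true values. This changes the implied share of full responders and, for a suitable pair $(y,y')$, the MTE. So full support, which identifies $\delta$ when non-response is all or nothing, is not enough when it is partial.

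## 6 Conclusion

When individuals may ignore any subset of $k$ instruments, the observed propensity score no longer reveals how the full responders choose. The distribution of the outcome can take its place. Under the rank and irreducibility conditions, an outcome with $k+1$ values identifies their MTE, and $k$ values are not enough in general. With two instruments, a binary outcome can fail to reveal the index only if the response curve has an arc on a quartic, and the reducible case has explicit sharp bounds. The identifying formulas involve derivatives of order $k$, so the precision with which they can be estimated is a natural next question.
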